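# The price of combining many algorithms for metrical task systems on every metric space

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how the geometry of the state space governs the cost of combining $N$ black-box algorithms for *metrical task systems* (MTS). A randomized combiner can always stay within a factor $\mathcal{O}(\log N)$ of the best of them, and this is tight on some spaces. We show that it is tight on a given space exactly when that space is not *doubling*. On every doubling space, including $\mathbb{R}^n$ with arbitrary cost functions, our algorithm ANCHOR achieves ratio $\mathcal{O}((\log\log N)^2)$ with no additive term, and the exponent $2$ is attained on a planar graph. More precisely, up to factors depending only on the doubling dimension, the optimal ratio equals the competitive ratio of MTS *without* advice on subsets of aspect ratio $\log N$. Finally, in every normed space, requiring $(1+\epsilon)$-consistency with one trusted algorithm multiplies the optimal ratio by $2^{\Theta(1/\epsilon)}$.

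## 1 INTRODUCTION

In a *metrical task system* (Borodin et al., 1992), a player moves through a metric space $(X,d)$ while cost functions arrive online. It pays for the distance it travels and for the value of each function at the state it selects. On an infinite space, no online algorithm is competitive with the offline optimum for general costs. A natural alternative is to run several heuristics or learned models and compete with whichever turns out best. Such *combiners* are also the usual way to protect a learning-augmented algorithm from bad advice.

The worst case over all metric spaces has long been understood. Deterministic combiners of $N$ algorithms achieve ratio $\mathcal{O}(N)$ (Fiat et al., 1990), and the optimal randomized ratio is $\Theta(\log N)$ (Azar et al., 1993; Fiat et al., 1998). On a space of diameter $D$, Blum and Burch (2000) obtain ratio $1+\epsilon$ with an additive term $\mathcal{O}(D\log N/\epsilon)$. Antoniadis et al. (2020) brought these methods to the learning-augmented setting. Later work treats benchmarks that switch between predictors (Antoniadis et al., 2023) and bandit access to predictors (Coşa and Eliáš, 2025).

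For two algorithms, Christianson et al. (2023) give a diameter-free combiner, DART, that stays within $1+\epsilon$ of one algorithm and within $2^{\mathcal{O}(1/\epsilon)}$ of the other. Ali (2026) determines the constant in the exponent. The matching lower bound of Christianson et al. uses only the points $0,1,2,4,\dots$ of the real line. For two algorithms, then, one dimension is already as hard as an arbitrary metric space. This suggests a question: *Is the line still as hard as any space when there are many algorithms, and if not, which property of a space sets the price of combining them?*

**Contributions.** We answer this question for every metric space. Our algorithm ANCHOR has ratio $\mathcal{O}((\kappa\log\log N)^2)$ on spaces of doubling dimension $\kappa$ (Theorem 3.1, Corollary 3.1.1). This improves exponentially on $\mathcal{O}(\log N)$, which to our knowledge was the best bound available even on the line.

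We then prove a dichotomy (Theorem 4.2). If $X$ is not doubling, the optimal ratio is $\Theta(\log N)$. If $X$ is doubling, it is $\Theta(\mu_X(\log N))$, where $\mu_X(\Delta)$ is the advice-free competitive ratio on subsets of aspect ratio at most $\Delta$. Thus ANCHOR is optimal on each doubling space individually. No space has a growth rate strictly between $(\log\log N)^2$ and $\log N$, and both ends of this gap occur (Theorem 4.3). On $\{0,1,2,4,\dots\}$, the hard space for two algorithms, the ratio is only $\Theta(\log\log\log N)$.

Lastly, we show that in normed spaces the price of consistency and the price of many algorithms multiply (Theorem 5.1). Table 1 collects these results.

Table 1: Ratios against the best of $N$ algorithms. Here $h=D\log N/\mathrm{C}_{\min}$, where $\mathrm{C}_{\min}$ is the best algorithm's cost. Constants in rows marked "doubling" depend on the doubling dimension.

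| Space | Reference | Ratio |
|---|---|---|
| Any | Azar et al. (1993) | $\mathcal{O}(\log N)$ |
| Diameter $D$ | Blum and Burch (2000) | $1+\epsilon+\mathcal{O}(h/\epsilon)$ |
| Doubling | **Theorem 4.2** | $\Theta(\mu_X(\log N))=\mathcal{O}((\log\log N)^2)$ |
| Doubling, diameter $D$ | **Theorem 5.2** | $\mathcal{O}(\log^2(2+h))$ |
| $\mathbb{R}^n$, any norm | **Corollaries 3.1.1, 4.2.1** | $\Omega(n\log\frac{\log N}{n})$ and $\mathcal{O}((n\log\log N)^2)$ |
| A Laakso-type graph | **Theorem 4.3** | $\Theta((\log\log N)^2)$ |
| Cantor set | **Corollary 4.2.1** | $\Theta(\log\log N)$ |
| $\{0,1,2,4,\dots\}$ | **Corollary 4.2.1** | $\Theta(\log\log\log N)$ |

The main obstacle is that low dimension does not let us cluster the $N$ trajectories: two algorithms that cross the same segment at different times are far apart. ANCHOR instead groups the algorithms by their *current* positions and compresses each group into one state of a small MTS instance. The groups change constantly. Our main technical ingredient is a weight transfer rule under which the cost of learning within groups is paid once in total, however many groups the best algorithm visits.

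**Notation.** We write $[N]=\{1,\dots,N\}$, $\log$ for the binary logarithm, and $\mathbb{B}(x,r)$ for the closed ball. We assume $N\ge4$ and $|X|\ge2$. A set is *$\delta$-separated* if its distinct points are at distance at least $\delta$. Implied constants are absolute unless stated otherwise.

## 2 MODEL & PRELIMINARIES

This section defines the two quantities that we will compare and records the published results that we use.

### 2.1 Metrical Task Systems

An instance consists of a start $x_0\in X$ and functions $f_1,\dots,f_T:X\to[0,\infty]$. After seeing $f_t$, and without knowing $T$, an online algorithm picks $x_t$ and pays $f_t(x_t)+d(x_{t-1},x_t)$. To *request* a set means to issue the function that is $0$ on the set and $\infty$ elsewhere. The adversary is oblivious.

For a finite metric space $Y$, let $R(Y)$ be the infimum of all $c$ for which some randomized online algorithm satisfies $\mathbb{E}[\mathrm{C}_{\mathrm{ALG}}]\le c\,\mathrm{C}_{\mathrm{OPT}}+b$ on all instances, for some constant $b$. Distorting the metric by a factor changes $R(Y)$ by at most that factor. For $|Y|\ge2$,

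$$\Omega(\log|Y|)\le R(Y)\le\mathcal{O}(\log^2|Y|),\qquad R(Y)=\mathcal{O}(\log |Y|)\ \text{ if $Y$ is an ultrametric.}\tag{1}$$

The upper bounds are due to Bubeck et al. (2021a) and the lower bound to Bubeck et al. (2023).

**Definition 2.1.** *The **aspect ratio** of $Y$ is its diameter divided by its least positive distance, or $1$ for a singleton. For $\Delta\ge1$, let $\mu_X(\Delta)$ be the supremum of $R(Y)$ over finite $Y\subseteq X$ of aspect ratio at most $\Delta$.*

The following routine lemma, proved in Supplementary Section A, removes the additive constant.

**Lemma 2.2.** *Let $Y$ be finite, $y_0\in Y$, and $L>0$ with $L\ge\operatorname{diam}(Y)$. Some online algorithm starting at $y_0$ has expected cost at most $5R(Y)L$ on every instance with $\mathrm{C}_{\mathrm{OPT}}\le L$.*

### 2.2 Combiners

Now let the instance also specify $N$ *advisors*, with trajectories $(a^i_t)$ starting at $a^i_0=x_0$. A *combiner* is a randomized online algorithm that sees $a^1_t,\dots,a^N_t$ before choosing $x_t$. Write

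$$c^i_t=f_t(a^i_t)+d(a^i_{t-1},a^i_t),\qquad \mathrm{C}_i(t)=\sum_{\tau\le t}c^i_\tau,\qquad \mathrm{C}_{\min}=\min_{i\in[N]}\mathrm{C}_i(T).$$

Randomized advisors are covered by conditioning on their trajectories.

**Definition 2.3.** *The **combining ratio** $\rho_N(X)$ is the infimum of all $r$ for which some combiner satisfies $\mathbb{E}[\mathrm{C}_{\mathrm{ALG}}]\le r\,\mathrm{C}_{\min}$ on every instance on $X$.*

As in the bounds proved for DART, no additive term is allowed. By the usual doubling trick, a combiner may assume that it knows a *budget* $B\ge\mathrm{C}_{\min}$. The proof is in Supplementary Section A.

**Lemma 2.4.** *Suppose that for every $B>0$ some combiner stays in $\mathbb{B}(x_0,B)$ and has expected cost at most $K(B)\,B$ whenever $\mathrm{C}_{\min}\le B$. Then one combiner has expected cost at most $\sum_{j\ge0}(K(B_j)+2)B_j$ on every instance, where $B_j=2^{\lceil\log \mathrm{C}_{\min}\rceil-j}$, and pays nothing if $\mathrm{C}_{\min}=0$. In particular, if $K(B)\le K$ for all $B$ and $x_0$, then $\rho_N(X)\le4(K+2)$.*

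### 2.3 Doubling Spaces

A space has *doubling dimension at most $\kappa$*, where $\kappa\ge1$, if every ball is covered by $2^\kappa$ balls of half the radius. It is *doubling* if this holds for some $\kappa$. Iterating the definition gives

$$|Y|\le(4r/\delta)^\kappa\quad\text{for every $\delta$-separated }Y\subseteq\mathbb{B}(x,r)\text{ with } r\ge\delta.\tag{2}$$

By a volume argument, an $n$-dimensional normed space has doubling dimension at most $3n$.

### 2.4 Example: A Portfolio of Clustering Models

In *$k$-chasing*, a model of online clustering, a state is a multiset of $k$ centers in $\mathbb{R}^n$ under the minimal matching distance. Balls in this space are images of balls in a $kn$-dimensional normed space under a $1$-Lipschitz map, so $\kappa\le3kn$. For $k,n\ge2$ there is no competitive algorithm, even for convex requests (Bubeck et al., 2021b). There is then no robust baseline to give to DART, and a large family of models is a natural substitute.

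If each model is described by $b$ bits, then $N=2^b$ and the classical ratio is $\mathcal{O}(b)$. For fixed $k$ and $n$, ours is $\mathcal{O}(\log^2 b)$. This concerns cost only, since both methods run every advisor.

## 3 A COMBINER FOR DOUBLING SPACES

ANCHOR (Algorithm 1) takes a budget $B$ and a resolution $\delta$. Call advisor $i$ *live* at time $t$ if $\mathrm{C}_i(t)\le B$. Live advisors lie in $\mathbb{B}(x_0,B)$. Each is attached to a nearby point, its *anchor*, in a $\delta$-net $Y$ of this ball. An advice-free MTS algorithm on $Y$ selects an anchor, and multiplicative weights select one of the advisors attached to it.

---

**Algorithm 1:** ANCHOR$(B,\delta)$

1. Let $Y\ni x_0$ be a maximal $\delta$-separated subset of $\mathbb{B}(x_0,B)$. Let BASE be the algorithm of Lemma 2.2 on $Y$, with start $z_0=x_0$ and $L=5B+\delta\ln N$.
2. Set $w^i_0\leftarrow1$ and $y^i_0\leftarrow x_0$ for all $i$. Draw $i_0$ uniformly from $[N]$.
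3. **For** $t=1,2,\dots$, while some advisor is live, perform lines 4–9.
4. *Anchors.* If $i$ is live and $d(a^i_t,y^i_{t-1})>2\delta$, let $y^i_t$ be a point of $Y$ nearest to $a^i_t$. Otherwise set $y^i_t\leftarrow y^i_{t-1}$.
5. *Losses.* Set $\ell^i_t\leftarrow c^i_t/\delta+\mathbb{1}[y^i_t\ne y^i_{t-1}]$ if $i$ is live, and $\ell^i_t\leftarrow\infty$ otherwise. Set $v^i\leftarrow w^i_{t-1}e^{-\ell^i_t}$ and $b^i\leftarrow w^i_{t-1}-v^i$.
6. *Groups.* For $y\in Y$, let $S_t(y)$ be the set of live advisors with $y^i_t=y$, and set
$$V(y)\leftarrow\sum_{i\in S_t(y)}v^i,\qquad Q(y)\leftarrow\frac12\sum_{i:\,y^i_{t-1}=y}b^i+\frac12\sum_{i:\,y^i_t=y}b^i.$$
7. *Costs.* Set $g_t(y)\leftarrow\delta\ln(1+Q(y)/V(y))$, or $g_t(y)\leftarrow\infty$ if $S_t(y)=\emptyset$.
8. *Weights.* Set $w^i_t\leftarrow v^i\exp(g_t(y^i_t)/\delta)$ if $i$ is live, and $w^i_t\leftarrow0$ otherwise. Let $p^y_t$ be the distribution on $S_t(y)$ proportional to $w_t$.
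9. *Decision.* Let $z_t$ be the response of BASE to $g_t$. Draw $i_t$ given $i_{t-1}$ from a maximal coupling of $p^{z_{t-1}}_{t-1}$ and $p^{z_t}_t$, where $p_0^{z_0}$ is uniform. Play $x_t=a^{i_t}_t$.

---

Each advisor gives up weight $b^i$ according to its loss. Half of this weight goes to the group it was in and half to the group it is now in. The cost of a group is $\delta$ times the logarithm of the factor by which these transfers inflate its weights. Hence, when a group is expensive, whether through its members' costs or through arrivals and departures, every member is compensated in weight. Since total weight never grows, a good advisor cannot spend long in expensive groups.

Renormalizing within a subset of experts comes from the specialists framework of Freund et al. (1997). Redistributing lost weight appears in Herbster and Warmuth (1998) and Blum and Burch (2000). The new element is using these transfers to define an MTS instance whose costs also cover changes of membership.

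**Theorem 3.1.** *Let $\Delta\ge1$ and $\mu_X(\Delta)<\infty$. Run with $\delta=2B/\Delta$ and with budgets chosen as in Lemma 2.4, ANCHOR satisfies*

$$\mathbb{E}[\mathrm{C}_{\mathrm{ANCHOR}}]\le\mathcal{O}\!\left(\Big(1+\frac{\log N}{\Delta}\Big)\mu_X(\Delta)\right)\mathrm{C}_{\min}.$$

The proof, in Supplementary Section B, has two steps. We show that the anchors of a live advisor form a cheap offline solution for the costs $g_t$. We then show that ANCHOR pays at most $22$ times what BASE pays. Taking $\Delta=\log N$ and applying (1) and (2) gives the following bounds.

**Corollary 3.1.1.** *The ratio of ANCHOR against the best of $N$ advisors is*

i. *$\mathcal{O}((\kappa\log\log N)^2)$ on every space of doubling dimension at most $\kappa$;*

ii. *$\mathcal{O}((n\log\log N)^2)$ on every $n$-dimensional normed space, for arbitrary costs;*

iii. *$\mathcal{O}((kn\log\log N)^2)$ for $k$-chasing in $\mathbb{R}^n$.*

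Randomization is essential here. Place $N$ stationary advisors at distinct points, forbid all other points, and repeatedly charge a tiny cost at the combiner's current point. A deterministic combiner pays at every step, while some advisor pays in at most a $1/N$ fraction of the steps.

## 4 FUNDAMENTAL LIMITS ON COMBINING

Theorem 3.1 reduces combining to advice-free MTS. There is also a reduction in the other direction.

**Theorem 4.1.** *If $X$ has doubling dimension at most $\kappa$ and $\log N\ge10\kappa$, then*

$$\rho_N(X)\ge\frac18\,\mu_X\!\Big(\frac{\log N}{10\kappa}\Big).$$

The proof, in Supplementary Section C.1, constructs $2^{10\kappa\Delta}$ online algorithms on a set of aspect ratio $\Delta$, one of which is within a constant of optimal in each phase. Describing the optimum by occasional snapshots is familiar from advice complexity (Emek et al., 2011), as is removing advice with a combiner (Mikkelsen, 2016). Together, the two reductions give our main result, proved in Supplementary Section C.2.

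**Theorem 4.2.** *Let $X$ be any metric space.*

i. *If $X$ is not doubling, then $\rho_N(X)=\Theta(\log N)$.*

ii. *If $X$ has doubling dimension at most $\kappa$ and $\log N\ge10\kappa$, then*
$$\Omega(\kappa^{-2})\,\mu_X(\log N)\le\rho_N(X)\le\mathcal{O}(1)\,\mu_X(\log N).$$

Part (i) uses only the classical arguments. Part (ii) converts every upper or lower bound for advice-free MTS into one for combining.

**Corollary 4.2.1.** *The combining ratio is*

i. *$\Omega(n\log\frac{\log N}{n})$ on every $n$-dimensional normed space, for $\log N\ge120n$;*

ii. *$\Theta(\log\log N)$ on the middle-thirds Cantor set;*

iii. *$\Theta(\log\log\log N)$ on $\{0,1,2,4,\dots\}\subset\mathbb{R}$, as $N\to\infty$.*

It remains to ask whether the square in Corollary 3.1.1 is needed. Bubeck et al. (2023) prove $R(Y)=\Omega(\log^2|Y|)$ for a family of diamond-like graphs, but that family has unbounded doubling dimension. We carry their bound over to a variant of the graphs of Laakso (2002) and Lang and Plaut (2001).

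**Theorem 4.3.** *There is an infinite planar graph $\mathcal{G}$ of maximum degree $3$ and doubling dimension at most $11$ with $\mu_{\mathcal{G}}(\Delta)=\Theta(\log^2\Delta)$ as $\Delta\to\infty$. Hence $\rho_N(\mathcal{G})=\Theta((\log\log N)^2)$.*

The proof is in Supplementary Section C.3. Its strategy, a race between two branches that advance in small chunks, is that of Bubeck et al. (2023). We analyze the race through value functions and a martingale square function, which avoids tracking chunk sizes through the induction.

## 5 TRUSTED ADVICE AND BOUNDED DIAMETER

We now return to two settings considered by Christianson et al. (2023), this time with many algorithms.

**Trusted advice.** Suppose that, besides the $N$ advisors, we are given a trusted algorithm ADV. Let $r_N(X,\epsilon)$ be the infimum of all $r$ for which some randomized online algorithm always satisfies

$$\mathbb{E}[\mathrm{C}_{\mathrm{ALG}}]\le\min\{(1+\epsilon)\mathrm{C}_{\mathrm{ADV}},\ r\,\mathrm{C}_{\min}\}.\tag{3}$$

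One might hope that the exponential price of consistency is merely added to $\rho_N(X)$. The next theorem, proved in Supplementary Section D.1, rules this out.

**Theorem 5.1.** *For every normed space $X$ and every $\epsilon\in(0,\frac18]$,*

$$\tfrac1{448}\,2^{1/(8\epsilon)}\rho_N(X)\le r_N(X,\epsilon)\le2^{\mathcal{O}(1/\epsilon)}\rho_N(X).$$

In each fixed dimension, running DART with ANCHOR as its baseline is therefore optimal, up to constant factors and the constant in the exponent.

**Bounded diameter.** With $h=D\log N/\mathrm{C}_{\min}$, the ratio of Blum and Burch (2000) grows linearly in $h$. Without any modification, ANCHOR's ratio grows polylogarithmically. The proof is in Supplementary Section D.2.

**Theorem 5.2.** *If $X$ has diameter $D$ and doubling dimension at most $\kappa$, then ANCHOR with $\Delta=\log N$ has expected cost $\mathcal{O}(\kappa^2\log^2(2+h))\,\mathrm{C}_{\min}$.*

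## 6 CONCLUDING REMARKS

The logarithmic price of combining $N$ algorithms arises only in spaces of infinite doubling dimension. In a doubling space, competing with $N$ arbitrary advisors is as hard as competing with the offline optimum at resolution $1/\log N$. In particular, any sharper estimate of $\mu_X$ than (1), for example on $\mathbb{R}^n$, transfers directly to $\rho_N(X)$.

We leave two questions. (i) Can the factor $\kappa^{2}$ in Theorem 4.2 be removed by a finer invariant than aspect ratio? (ii) For structured model classes, can similar guarantees be achieved without running all $N$ advisors?

---

# Supplementary Material

## A Proofs for Section 2

### A.1 Proof of Lemma 2.2

Write $R=R(Y)$, and take a $2R$-competitive algorithm starting at $y_0$, with additive constant $b$. A *block* is an instance with optimum at most $L$ from $y_0$, followed by the request $\{y_0\}$. A concatenation of $m$ blocks has optimum at most $2mL$.

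Suppose that every concatenation could be extended by a block of expected cost more than $5RL$. Then $5RLm\le4RLm+b$ for all $m$, which is false. So there is a concatenation after which every block has expected cost at most $5RL$. Simulate the algorithm on this concatenation, which leaves it at $y_0$ almost surely, and then give it the real instance. □

### A.2 Proof of Lemma 2.4

While $\min_i\mathrm{C}_i(t)=0$, staying at $x_0$ is free. Afterwards, let $B$ be the least power of two, with integer exponent, that is at least $\min_i\mathrm{C}_i(t)$. Follow the budget-$B$ combiner, simulated from time $0$.

The budgets are nondecreasing and are determined by the instance. Joining the budget-$B$ combiner costs at most $2B$, since both positions lie in $\mathbb{B}(x_0,B)$. Following it costs at most $K(B)B$ in expectation. Every budget used is one of the $B_j$, and $\sum_jB_j\le4\mathrm{C}_{\min}$. □

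## B Proof of Theorem 3.1

Fix $B$ and an instance with $\mathrm{C}_{\min}\le B$. Every finite $\delta$-separated subset of $\mathbb{B}(x_0,B)$ has aspect ratio at most $2B/\delta=\Delta$. By (1) these subsets have bounded size, so $Y$ is finite and $R(Y)\le\mu_X(\Delta)$.

By maximality of $Y$, an advisor is within $\delta$ of its anchor when that anchor is assigned. A live advisor is always within $2\delta$ of its anchor. The anchors, weights and functions $g_t$ depend only on the instance, so BASE faces an oblivious adversary.

**Lemma B.1.** *If advisor $i$ is live at time $T$, then*

$$\sum_{t=1}^T\big(g_t(y^i_t)+d(y^i_{t-1},y^i_t)\big)\le5B+\delta\ln N.$$

*Proof.* Suppose that $i$ changes anchor $m$ times. Let $\tau<t$ be consecutive times at which it is assigned an anchor, counting time $0$. Then $d(a^i_\tau,y^i_\tau)\le\delta$ and $d(a^i_t,y^i_\tau)>2\delta$, so $d(a^i_\tau,a^i_t)>\delta$. Hence $m\delta\le B$. Also $d(y^i_\tau,y^i_t)\le d(a^i_\tau,a^i_t)+2\delta$, so the anchor moves a total distance of at most $B+2m\delta\le3B$.

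The total weight never increases, because

$$\sum_jw^j_t=\sum_{y:\,S_t(y)\ne\emptyset}\big(V(y)+Q(y)\big)\le\sum_j(v^j+b^j)=\sum_jw^j_{t-1}.$$

Therefore $\ln N\ge\ln w^i_T=\sum_t\big(g_t(y^i_t)/\delta-\ell^i_t\big)$. Since $\delta\sum_t\ell^i_t=\mathrm{C}_i(T)+m\delta\le2B$, we obtain $\sum_tg_t(y^i_t)\le2B+\delta\ln N$. □

**Lemma B.2.** *Suppose $S_t(y)\neq\emptyset$. Then $\sum_ip^y_t(i)\,c^i_t\le2g_t(y)$. If also $S_{t-1}(y)\ne\emptyset$, then the total variation distance between $p^y_{t-1}$ and $p^y_t$ is at most $5g_t(y)/\delta$.*

*Proof.* Write $V=V(y)$ and $Q=Q(y)$, so that $p^y_t(i)=v^i/V$ on $S_t(y)$. By the definition of $Q$,

$$\sum_{i\in S_{t-1}(y)}b^i\le2Q\qquad\text{and}\qquad\sum_{i\in S_t(y)}b^i\le2Q.\tag{4}$$

Jensen's inequality gives

$$\sum_ip^y_t(i)\,\ell^i_t\le\ln\sum_{i\in S_t(y)}\frac{v^ie^{\ell^i_t}}{V}=\ln\sum_{i\in S_t(y)}\frac{v^i+b^i}{V}\le\ln\Big(1+\frac{2Q}V\Big)\le\frac{2g_t(y)}\delta.$$

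The first claim follows because $c^i_t\le\delta\ell^i_t$.

For the second claim, let

$$I=S_{t-1}(y)\cap S_t(y),\qquad V_I=\sum_{i\in I}v^i,\qquad W=\sum_{i\in S_{t-1}(y)}w^i_{t-1}.$$

An advisor in exactly one of $S_{t-1}(y)$ and $S_t(y)$ has changed anchor or ceased to be live. It therefore has $\ell^i_t\ge1$, and so $v^i\le b^i$. By (4),

$$W-V_I=\sum_{i\in I}b^i+\sum_{i\in S_{t-1}(y)\setminus I}(v^i+b^i)\le4Q,\qquad V-V_I=\sum_{i\in S_t(y)\setminus I}v^i\le2Q.$$

Both distributions give each $i\in I$ mass at least $v^i/\max\{V,W\}$. Their distance is thus at most

$$1-\frac{V_I}{\max\{V,W\}}\le\min\Big\{1,\frac{4Q}V\Big\}\le5\ln\Big(1+\frac QV\Big).$$

The last step uses $\ln(1+u)\ge u/(1+u)$. □

We now bound the cost of ANCHOR. By Lemmas B.1 and 2.2, BASE has expected cost at most $5R(Y)L$. In particular $S_t(z_t)\ne\emptyset$ almost surely, so line 9 is well defined.

Condition on the trajectory $(z_t)$. By induction, $i_t$ has law $p^{z_t}_t$. ANCHOR's cost at time $t$ is at most

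$$c^{i_t}_t+\mathbb{1}[i_t\ne i_{t-1}]\,\big(4\delta+d(z_{t-1},z_t)\big).$$

There are two cases.

(1) If $z_t=z_{t-1}$, Lemma B.2 bounds the expectation by $2g_t(z_t)+20g_t(z_t)$.

(2) If $z_t\ne z_{t-1}$, then $\delta\le d(z_{t-1},z_t)$, and the expectation is at most $2g_t(z_t)+5d(z_{t-1},z_t)$.

In both cases this is at most $22$ times the cost of BASE at time $t$. Hence

$$\mathbb{E}[\mathrm{C}_{\mathrm{ANCHOR}(B,\delta)}]\le110\,R(Y)\,(5B+\delta\ln N).\tag{5}$$

ANCHOR always stands at a live advisor's state, so it stays in $\mathbb{B}(x_0,B)$. Lemma 2.4 applies with $K=110\,\mu_X(\Delta)(5+2\ln N/\Delta)$. □

## C Proofs for Section 4

### C.1 Proof of Theorem 4.1

Let $Y\subseteq X$ have aspect ratio $\Delta\le\log N/(10\kappa)$. Since $\rho_N(X)\ge1$, it suffices to show $R(Y)\le5\rho_N(X)+3$ when $|Y|\ge2$. Rescale so that $Y$ has least distance $1$ and diameter $\Delta$. Fix $y_0\in Y$. Extend cost functions on $Y$ by $\infty$ to the rest of $X$.

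**The advisors.** Let $m=\lfloor2\Delta\rfloor$. An *itinerary* is a sequence $y_0,y_1,\dots,y_m$ in $Y$, with repetitions allowed, of total length at most $2\Delta$. By (2), at most $(4(j+1))^\kappa\le2^{3\kappa j}$ points of $Y$ lie at distance in $[j,j+1)$ from a given point, for each integer $j\ge1$. Thus $\sum_{y'\in Y}2^{-4\kappa d(y,y')}\le2$ for every $y\in Y$. The number of itineraries is therefore at most

$$2^{8\kappa\Delta}\sum_{y_1,\dots,y_m\in Y}\ \prod_{j=1}^m2^{-4\kappa d(y_{j-1},y_j)}\le2^{8\kappa\Delta+m}\le N.$$

Each itinerary defines an online algorithm, which keeps a counter that is initially $0$. Suppose it is at entry $y_j$ when $f_t$ arrives. If the counter plus $f_t(y_j)$ is at most $1$, it stays and adds $f_t(y_j)$ to the counter. Otherwise it *advances*: it serves $f_t$ at $y_{j+1}$ and resets the counter to $0$. Once it reaches its last entry, it stays there.

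**One advisor is cheap.** Suppose $(o_t)$ is a solution from $y_0$ of cost at most $2\Delta$. Build an itinerary inductively by setting $y_j=o_{t_j}$, where $t_j$ is the time of the $j$th advance and $t_0=0$. During $(t_j,t_{j+1}]$, the solution either leaves $y_j$ or pays more than $1$ in service there. It pays at least $1$ in both cases.

Hence there are at most $m$ advances, and the sequence has length at most $2\Delta$. Padding it by repetition gives an itinerary. The corresponding advisor's movement, together with its service at the times $t_j$, is at most the cost of $(o_t)$. Its remaining service cost is at most $m+1$. Its total cost is thus at most $5\Delta$.

**An advice-free algorithm.** Take a combiner of ratio $r>\rho_N(X)$. Split an arbitrary instance on $Y$ into phases, ending a phase as soon as its optimum from $y_0$ exceeds $2\Delta$. This rule can be applied online.

In each phase, return to $y_0$ and run a fresh copy of the combiner on the itinerary advisors, duplicated if necessary to number $N$. The function that ends the phase is not passed to the combiner, and we serve it at its minimizer. The expected cost of a phase is at most $(5r+2)\Delta$ plus the minimum of that last function.

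The offline optimum pays more than $\Delta$ in each completed phase, since it begins the phase within $\Delta$ of $y_0$. It also pays at least the sum of the minima. Our expected cost is therefore at most $(5r+3)\mathrm{C}_{\mathrm{OPT}}+(5r+2)\Delta$. □

### C.2 Proofs of Theorem 4.2 and Corollary 4.2.1

**Part (i).** In any space, taking $\delta=2B$ gives $Y=\{x_0\}$ and $R(Y)=1$. Then (5) and Lemma 2.4 recover $\rho_N(X)=\mathcal{O}(\log N)$.

If $X$ is not doubling, some ball $\mathbb{B}(x_0,r)$ contains $N$ points at pairwise distances greater than $r/2$. Otherwise, maximal such sets would cover every ball with fewer than $N$ balls of half the radius. Send one advisor to each point and request the set of all $N$ points. Then delete points from the request one at a time, in uniformly random order, until one remains.

The surviving advisor pays at most $r$. When $j$ points remain, the combiner's point is deleted next with probability $1/j$. Thus $\rho_N(X)\ge\frac12\sum_{j=2}^N\frac1j$.

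**Part (ii).** The upper bound is Theorem 3.1 with $\Delta=\log N$. For the lower bound, put $\Delta=\log N/(10\kappa)$ and $N'=\lceil N^{10\kappa}\rceil$. Applying Theorems 4.1, 3.1 and 4.1 in turn,

$$\mu_X(\log N)\le8\rho_{N'}(X)\le\mathcal{O}\Big(1+\frac{\log N'}\Delta\Big)\mu_X(\Delta)\le\mathcal{O}(\kappa^2)\,\rho_N(X).\qquad\square$$

**The corollary.** For (i), let $\Delta=\log N/(30n)\ge4$. By volume, a maximal $1$-separated subset of a ball of radius $\Delta/2$ has at least $(\Delta/2)^n$ points. Apply (1) and Theorem 4.1 with $\kappa=3n$.

The spaces in (ii) and (iii) are doubling and are within constant distortion of ultrametrics. For (iii), the ultrametric assigns distance $\max\{x,y\}$ to distinct $x,y$. Their largest subsets of aspect ratio at most $\Delta$ have $\Delta^{\Theta(1)}$ and $\Theta(\log\Delta)$ points, respectively. Apply (1) and Theorem 4.2. □

### C.3 Proof of Theorem 4.3

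**The graph.** Let $G_0$ be one edge, with terminals $s,s'$. The graph $G_1$ consists of an edge from $s$, then two parallel branches of seven edges each, then an edge to $s'$. Obtain $G_{w+1}$ by replacing each of the $16$ edges of $G_1$ with a copy of $G_w$, oriented from $s$ to $s'$. All edges have length $1$.

By induction, $G_w$ is series-parallel, its terminals have degree $1$, and all its degrees are at most $3$. Every vertex lies on a shortest $s$–$s'$ path, so $\operatorname{diam}(G_w)=d(s,s')=9^w$. Each copy of $G_w$ is isometrically embedded in $G_{w+1}$. Let $\mathcal{G}=\bigcup_wG_w$, where $G_w$ is identified with the first copy in $G_{w+1}$.

To bound the doubling dimension, take a ball of radius $r\ge1$ and the least $j\ge0$ with $9^j\ge r$. The ball lies in some $G_w$ with $w\ge j$, which is $G_{w-j}$ with each edge replaced by $G_j$. It is contained in one copy of $G_j$ together with at most four adjacent copies. If $j\ge2$, each of these is a union of $16^2$ sets of diameter $9^{j-2}<r/2$. If $j<2$, each has at most $16$ vertices. Thus $5\cdot16^2<2^{11}$ balls of radius $r/2$ suffice.

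**Scripts.** A *script* is a finite rooted tree with a distribution on the children of each internal node and a nonempty set $A(\nu)$ at each non-root node $\nu$. It is played by walking randomly from the root to a leaf and requesting $A(\nu)$ at each node reached. We tell the online algorithm the current node, which can only help it. By averaging, we may assume that the algorithm is deterministic.

Call a finite space $G$ with $d(s,s')=\operatorname{diam}(G)$ *$C$-hard* if it has a script with two properties:

- every outcome ends with $\{s'\}$ and can be served offline from $s$ at cost $d(s,s')$;
- every online algorithm starting at $s$ pays at least $C\,d(s,s')$ in expectation.

We use the weak-type inequality of Burkholder (1973): a finite martingale $Z_0=0,Z_1,\dots,Z_m$ satisfies

$$\lambda\,\mathbb{P}\Big[\textstyle\sum_j(Z_j-Z_{j-1})^2\ge\lambda^2\Big]\le3\,\mathbb{E}|Z_m|\qquad\text{for all }\lambda>0.\tag{6}$$

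**Lemma C.1.** *Let $G$ be $C$-hard with diameter $1$ and $C\ge2$. Let $G^1,G^2$ be isometric copies of $G$ at distance at least $6$ from each other. There is a script on $G^1\cup G^2$ such that:*

i. *every outcome ends by requesting the terminal $s'$ of one copy, and can be served at cost $1$ from that copy's terminal $s$;*

ii. *every online algorithm starting in $G^1\cup G^2$ pays at least $C-2+\sqrt{C-1}/30$ in expectation.*

*Proof.* In the script of $G$, let $J_\nu(x)$ be the least expected online cost of finishing from node $\nu$ and position $x$. It vanishes at leaves. Otherwise, with $\nu'$ the random child of $\nu$,

$$J_\nu(x)=\mathbb{E}\Big[\min_{y\in A(\nu')}\big(d(x,y)+J_{\nu'}(y)\big)\Big].$$

Define

$$U(\nu)=\min_xJ_\nu(x),\qquad\psi_\nu(x)=J_\nu(x)-U(\nu),\qquad\alpha(\nu)=U(\nu)-\mathbb{E}[U(\nu')].$$

Since $J_\nu$ is $1$-Lipschitz, $\psi_\nu\in[0,1]$. The recursion then gives $\alpha(\nu)\in[0,2]$. It also gives, for any choice $x'\in A(\nu')$ depending on $\nu'$,

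$$\mathbb{E}[d(x,x')+\psi_{\nu'}(x')]-\psi_\nu(x)\ge\alpha(\nu).\tag{7}$$

Let $u$ be the value of $U$ at the root, so that $u\ge C-1\ge1$.

A *chunk* from an internal node $\nu$ continues the walk until the sum of $\alpha$ over the nodes departed from reaches $1$, or a leaf is reached. Call this sum the chunk's *drift*. The drift is at most $3$, and it is at least $1$ unless the chunk ends at a leaf. By optional stopping, its expectation $\beta(\nu)$ equals the expected decrease of $U$ over the chunk.

*The race.* Keep a current node in each copy, $\nu_1$ and $\nu_2$, both initially the root. While neither is a leaf, play a *round* as follows.

1. Choose $q\in[0,1]$ with $q\beta(\nu_1)=(1-q)\beta(\nu_2)$, and call this common value $\theta$.
2. Select copy $1$ with probability $q$ and copy $2$ otherwise.
3. Play one chunk in the selected copy, adding the whole other copy to every request.

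When one copy reaches a leaf, finish the script of the other copy, the *survivor*, on its own. An offline solution can stay in the survivor throughout, which proves (i).

*Cost of a round.* Let $\Psi=\psi_{\nu_k}(x)$ when the algorithm is at $x\in G^k$. We claim that, conditional on the past, the cost of a round plus the change in $\Psi$ has expectation at least $\theta$. By symmetry, assume that the algorithm starts the round in $G^1$.

If copy $2$ is selected, this quantity is nonnegative. Indeed, $\psi_{\nu_1}$ is $1$-Lipschitz, and leaving $G^1$ costs at least $6$.

If copy $1$ is selected, sum (7) over the chunk, up to and including the first step at which the algorithm leaves $G^1$, if there is one. At that step, apply (7) to an arbitrary requested point $x'\in G^1$, for which $d(x,x')+\psi_{\nu'}(x')\le2$. The actual move costs at least $6$, which covers both this amount and all the drift remaining in the chunk. The expected cost plus change in $\Psi$ is thus at least $\beta(\nu_1)$. This case has probability $q$, which proves the claim.

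*Total cost.* In each round, both $U(\nu_1)$ and $U(\nu_2)$ decrease by $\theta$ in conditional expectation. Hence $Z=U(\nu_1)-U(\nu_2)$ is a martingale over rounds. Let $\tau$ be the number of rounds, which is bounded. After round $\tau$, one value of $U$ is zero and the survivor's value is $|Z_\tau|$. Therefore

$$\mathbb{E}\Big[\sum_{j\le\tau}\theta_j\Big]=u-\tfrac12\mathbb{E}|Z_\tau|.\tag{8}$$

Since $\Psi\in[0,1]$, the race costs at least the right side of (8) minus $1$ in expectation. Finishing the survivor costs at least $|Z_\tau|$ in conditional expectation. This holds even from the other copy, because the first move is then longer. The total is at least $u-1+\frac12\mathbb{E}|Z_\tau|$.

*The martingale is large.* Every round but the last has drift at least $1$. By (8), the expected total drift is $2\mathbb{E}[\sum_j\theta_j]\le2u$. So $\mathbb{E}[\tau]\le2u+1\le3u$, and $\tau\le6u$ with probability at least $\frac12$.

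Only one value of $U$ changes in each round, and the finished copy's value goes from $u$ to $0$. Hence $\sum_j|Z_j-Z_{j-1}|\ge u$, and Cauchy–Schwarz gives $\sum_j(Z_j-Z_{j-1})^2\ge u^2/\tau$. Applying (6) to the stopped martingale with $\lambda=\sqrt{u/6}$ yields $\mathbb{E}|Z_\tau|\ge\sqrt u/15$. This proves (ii). □

**The induction.** The graph $G_0$ is $1$-hard. Suppose $G_w$ is $C_w$-hard, and measure distances in units of $9^w$. Play the following script on $G_{w+1}$, using fresh randomness in each part.

1. Play the script of $G_w$ in the first copy.
2. For each of the first three pairs of corresponding copies on the two branches, play one outcome of that script in both copies at once, requesting the union.
3. Treat the fourth pair in one of the two ways below, each of which selects a branch.
4. Play the script of $G_w$ in the last three copies of the selected branch, and then in the final copy.

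Every outcome has offline cost $9$. Folding one branch onto the other is $1$-Lipschitz, so each pair in step 2 costs at least $C_w$. Steps 1, 2 and 4 therefore cost at least $8C_w$.

The fourth copies are at distance $6$. In step 3, one option is to play them as in step 2 and then request one of their two terminals $s'$ uniformly at random. This costs at least $C_w+3$. If $C_w\ge2$, the other option is Lemma C.1. Thus $G_{w+1}$ is $C_{w+1}$-hard for

$$C_{w+1}=C_w+\frac19\max\Big\{3,\ \frac{\sqrt{C_w-1}}{30}-2\Big\}.$$

The first term gives $C_w\to\infty$. Once $C_w\ge10^5$, the second gives $C_{w+1}\ge C_w+\sqrt{C_w}/400$, and so $\sqrt{C_{w+1}}\ge\sqrt{C_w}+10^{-3}$. Hence $C_w=\Omega(w^2)$.

Repeating the script independently, with the request $\{s\}$ between repetitions, shows that $R(G_w)\ge C_w/2$. As $G_w$ has aspect ratio $9^w$, we obtain $\mu_{\mathcal{G}}(\Delta)=\Omega(\log^2\Delta)$. The matching upper bound follows from (1) and (2), and Theorem 4.2 gives the combining ratio. □

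## D Proofs for Section 5

### D.1 Proof of Theorem 5.1

Christianson et al. (2023, Theorem 3.1 and inequality (5) there) show that DART has expected cost at most $\min\{(1+\epsilon)\mathrm{C}_{\mathrm{ADV}},\,2^{\mathcal{O}(1/\epsilon)}\mathbb{E}[\mathrm{C}_{\mathrm{ROB}}]\}$ for any randomized baseline ROB. Taking ROB to be a near-optimal combiner proves the upper bound.

For the lower bound, let ALG satisfy (3). We turn it into a combiner with a much smaller ratio than $r$, using the receding advice of Christianson et al. (2023, Theorem 4.1). Translate so that $x_0=0$, fix a unit vector $e$, and put $m=\lfloor1/(8\epsilon)\rfloor-1$.

Fix $B>0$ and $H\ge2B$, and write $\mathbb{B}=\mathbb{B}(0,B)$ and $z=He$. Given an instance with $\mathrm{C}_{\min}\le B$, modify each $f_t$ outside $\mathbb{B}$ to be $0$ at $z$ and $\infty$ elsewhere. Let ADV move to $z$ and stay there. The best advisor's cost is unchanged, and $\mathrm{C}_{\mathrm{ADV}}=H$. Let $p$ be the probability that ALG ever visits $z$ on the modified instance. We claim that

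$$\big(p-\tfrac14\big)\,2^mH\le rB.\tag{9}$$

First consider appending the request $\{z\}$. ALG then always pays at least $H$. If it has visited $z$ but is in $\mathbb{B}$ at time $T$, it pays at least $H+2(H-B)\ge2H$. By consistency, this event has probability at most $\epsilon$.

Now append instead the requests $\mathbb{B}\cup\{2^jz\}$ for $j=1,\dots,m$. ADV moves to $2^jz$, and the advisors stay still. If we stopped after step $j$ with the request $\{2^jz\}$, then ADV would pay $2^jH$, and ALG would always pay at least that. On the event that ALG retreats from $2^{j-1}z$ to $\mathbb{B}$ at step $j$, it would pay at least $2^{j+1}H-2B\ge\frac32\,2^jH$. So this event has probability at most $2\epsilon$.

ALG therefore reaches $2^mz$ with probability at least $p-\epsilon-2\epsilon m\ge p-\frac14$. Since $\mathrm{C}_{\min}$ is still at most $B$, this proves (9).

Apply (9) first with $H=2B$ and the single request $\{-Be\}$, which all advisors obey. If ALG goes to $-Be$, appending $\{z\}$ makes it pay $2H$. Hence $p\ge1-\epsilon\ge\frac34$, and (9) gives $r\ge2^m$.

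We may therefore take $H=4r2^{-m}B\ge2B$. Then (9) gives $p\le\frac12$ on every instance with $\mathrm{C}_{\min}\le B$. Run independent copies of ALG on the modified instance, and always follow the first copy that has not yet visited $z$. This combiner stays in $\mathbb{B}$, where costs are unmodified.

Copy $k$ is used only if all earlier copies visit $z$. That event has probability at most $2^{1-k}$ and is independent of copy $k$. Joining a copy costs at most $2B$, and by consistency its entire expected cost is at most $2H$. The combiner's expected cost is thus at most $2(2H+2B)\le6H$. Lemma 2.4 gives

$$\rho_N(X)\le4\Big(\frac{6H}B+2\Big)\le\frac{28H}B=112\,r\,2^{-m}\le448\,r\,2^{-1/(8\epsilon)}.\qquad\square$$

### D.2 Proof of Theorem 5.2

Consider the budget $B_j\ge2^{-j}\mathrm{C}_{\min}$ of Lemma 2.4, for which $\delta=2B_j/\log N$. The net lies in $\mathbb{B}(x_0,D)$, so (2) gives

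$$|Y|\le(4+4D/\delta)^\kappa\le(4+2^{j+1}h)^\kappa.$$

By (1) and (5), we may take $K(B_j)=\mathcal{O}(\kappa^2(j+\log(2+h))^2)$. Since $B_j\le2^{1-j}\mathrm{C}_{\min}$, the sum in Lemma 2.4 is $\mathcal{O}(\kappa^2\log^2(2+h))\,\mathrm{C}_{\min}$. □
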